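# Zielonka's Recursive Algorithm on Tables of Games: computable and undecidable growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for Zielonka's algorithm are often given by a finite *table*, which describes a chain of $n$ locally connected cells with priorities linear in the cell index. We ask whether the number of recursive calls can be read off from the table. If all non-constant priorities have the same slope, it can. On each residue class of $n$, for a suitable modulus, the number of calls is $\lambda^n$ up to a polynomial factor, for a computable algebraic $\lambda\ge 1$. The rates that occur are exactly the spectral radii $\geq 1$ of non-negative integer matrices. With two non-zero slopes, it is undecidable whether the number of calls is linear or exponential. These results hold with and without integrated SCC decomposition. For the original algorithm, undecidability holds already for games that are both dull and nested solitaire, and counting its calls on such games is #P-complete.

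## 1 Introduction

Parity games are the algorithmic core of $\mu$-calculus model checking and reactive synthesis. Asymptotically faster methods are known [3, 13], but Zielonka's recursive algorithm [15] remains one of the best ways to solve them in practice [5].

Much of what is known about its running time comes from particular families of games. Friedmann [10] gave a family on which the calls grow at least like the Fibonacci numbers. Gazda and Willemse [11] gave three more: a quadratic family $\mathcal W$ of weak games, an exponential family $\mathcal G$ of dull solitaire games, and a family $\mathcal M$ that stays exponential when the algorithm is integrated with a decomposition into strongly connected components (SCCs). Benerecetti, Dell'Erba and Mogavero [1] gave a family that also defeats memoisation.

Each family in [11] is specified by a table of three or four lines and then analysed by hand. We ask whether this analysis can be mechanised: *given such a table, can one tell whether the algorithm is polynomial on it, and find the growth rate if it is not?* The answer depends on the slopes of the expressions in the priority column. Call a table *uniform* if its non-zero slopes are all equal. For both the original and the SCC version of the algorithm, we prove the following.

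- In Section 5, we show that the growth rate of a uniform table is computable. The number of calls is either polynomial, or exponential on a residue class of $n$.
- In Section 6, we show that for tables with two non-zero slopes it is undecidable whether the number of calls is $\Theta(n)$ or $\Theta(4^n)$. Growth $n^{\Theta(\log n)}$ and $2^{\Theta(\sqrt n)}$ also occurs. The same construction determines which rates uniform tables can have.

The first result rests on a property of the algorithm on arbitrary games. As long as each priority met is carried by boundedly many vertices, a whole branch of the recursion can be coded by boundedly many vertex sets and checked in monadic second-order logic (MSO). The second rests on dull games that make the original algorithm perform a backtracking search. These games also show that counting its calls is #P-complete. As an example we determine the rate of $\mathcal M$, which turns out to be the golden ratio rather than the rate 2 stated in [11].

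We know of no earlier result on the growth of the algorithm over a whole class of families. The passage from MSO to linear recurrences is classical [2], and Fischer and Makowsky [9] used it for graph polynomials. Dawar and Grädel [4] showed that winning regions are definable with edge-set quantifiers; our contribution is to define the *recursion tree*. Embedding hard problems in the run of an algorithm follows Disser and Skutella [7] for the simplex method and Fearnley and Savani [8] for strategy improvement. Our gadgets adapt the odd loops of $\mathcal G$ and the two-cycles of $\mathcal M$.

**Outline.** Sections 2 and 3 introduce games, tables and the two algorithms. Section 4 describes the recursion in MSO. Sections 5 and 6 contain the positive and negative results, and Section 7 concludes.

## 2 Parity Games

A parity game $G$ is a finite directed graph $(V,E)$ without dead ends. Each vertex has a priority in $\mathbb N$ and an owner, $\Diamond$ (even) or $\Box$ (odd), who chooses the next vertex. A play is won by the player whose parity is that of the highest priority seen infinitely often. We write $\bar q$ for the opponent of player $q$.

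A *subgame* is a set $X\subseteq V$ in which every vertex has a successor. We write $W_q(X)$ for the vertices won by $q$ in $X$, and $\mathit{Attr}^X_q(S)$ for those from which $q$ can force a visit to $S$ in $X$. A set $D\subseteq X$ is a *$q$-dominion* of $X$ if, from every vertex of $D$, player $q$ can win in $X$ while keeping the play in $D$.

We use the following standard facts [15]. Parity games are positionally determined. The complement of an attractor is a subgame. The $q$-attractor of a $q$-dominion is a $q$-dominion, and removing it changes the winner of no other vertex.

**Special games.** A game is *dull* if no even cycle meets an odd cycle. It is *nested solitaire* if inside each SCC at most one player has a choice. A game whose only cycles are self-loops has both properties.

**Tables.** A *guard* is a Boolean combination of conditions $i\le c$, $i\ge n-c$ and $i\equiv c \pmod{c'}$, with constants $c,c'$.

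**Definition 1.** A *table* $\mathcal T$ has finitely many rows. Row $x$ has

- a guard and an owner;
- a priority $s_x(i+a_xn)+b_x$, with $s_x,a_x\in\mathbb N$ and $b_x\in\mathbb Z$;
- a finite set of successors $y_{i+\delta}$, each with its own guard, where $y$ is a row and $\delta\in\mathbb Z$.

The game $\mathcal T^n$ has a vertex $x_i$ for each $1\le i\le n$ satisfying the guard of $x$. It has the listed edges whose guard holds and whose target exists. The vertices with index $i$ form *cell* $i$. We call $s_x$ the *slope* of $x$. The table is *uniform* if all its non-zero slopes are equal.

We only consider tables for which every $\mathcal T^n$ is a non-empty parity game. After regrouping indices and splitting rows by the parity of $i$, the three families of [11], that of [10] and the core family of [1] all come from uniform tables. Families of quadratic size, such as that of [6], are not covered.

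**Logic.** MSO formulas may quantify over sets of vertices and sets of edges. They may test incidence, the owner of a vertex and the parity of its priority, and they may compare priorities. Reachability and attractors are definable.

Let $\mathit{Win}_q(S,F)$ be the set of vertices from which $q$ can ensure, in $G$, that the play either stays in $S$ until it reaches $F$, or stays in $S$ forever and is won by $q$. Both this set and $W_q(X)$ are definable, as in [4]. One guesses a positional strategy as an edge set and excludes reachable exits and losing cycles. A losing cycle is witnessed by a vertex $v$ of the opponent's parity that can return to itself without passing a higher priority.

## 3 Zielonka's Recursive Algorithm

Both algorithms of [11] consist of *rounds*. Let $H$ be a non-empty subgame. Its *top set* $U$ is the set of its vertices of highest priority. Let $p$ be the player of that parity. A round on $H$ solves $H$ as follows.

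1. Call the algorithm on the *first subgame* $H\setminus \mathit{Attr}^H_p(U)$. Let $Y$ be the part of it won by $\bar p$.
2. If $Y=\emptyset$, then $p$ wins $H$. Otherwise call the algorithm on the *second subgame* $H\setminus\mathit{Attr}^H_{\bar p}(Y)$. Player $p$ wins the same vertices there as in $H$.

A call on the empty set returns at once. On a subgame $X\neq\emptyset$:

- **Zielonka** performs one round on $X$.
- **Zielonka_SCC** repeats the following until nothing is left. It picks a final SCC $C$ of the remaining set and performs a round on $C$. It then deletes from the remaining set the $\Diamond$-attractor of $W_\Diamond(C)$, followed by the $\Box$-attractor of $W_\Box(C)$.

The sets on which the call itself performs rounds are the *pieces* of $X$. Each round makes one or two calls, and each call but the initial one is made by a round.

**Lemma 1.** (a) In a round on $H$, the set $Y$ is the largest $\bar p$-dominion of $H$ disjoint from $U$.

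(b) Either algorithm solves a subgame with $N$ vertices and at most $d$ priorities in at most $(N+1)^d-1$ rounds.

*Proof.* (a) Player $p$ cannot leave the first subgame, so $Y$ is a dominion of $H$. Conversely, a $\bar p$-dominion that avoids $U$ avoids $\mathit{Attr}^H_p(U)$, so it is won by $\bar p$ in the first subgame.

(b) By induction on $N$, a piece of size $c$ accounts for at most $1+(c^{d-1}-1)+(c^d-1)\le(c+1)^d-1$ rounds. The pieces are disjoint, and this bound is superadditive in $c$. ∎

Starting from a subgame $X_0$, the algorithms shrink the current set $X$ in two ways. A *deletion of colour $q$* removes $\mathit{Attr}^X_q(S)$ for some *seed* $S$. A *restriction* replaces $X$ by one of its final SCCs. Let $Q_q$ be the set of vertices deleted with colour $q$ so far.

**Lemma 2.** If $v\in X$ is owned by $\bar q$, all its successors in $X_0$ lie in $X\cup Q_q$. Hence, if $q$ can force the next move from a vertex of $X$ into $S$ in $X$, then $q$ can force it into $S\cup Q_q$ in $X_0$.

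*Proof.* A deletion of colour $\bar q$ that removed a successor of $v$ would have removed $v$. A restriction removes no successor of a surviving vertex. ∎

The next lemma shows that the pieces for Zielonka_SCC are definable in MSO and do not depend on the order in which final SCCs are picked. Fix a subgame $X$ and $x\in X$. Call $Z\subseteq X$ *admissible* if every vertex of $Z$ has a path to $x$ inside $Z$, and $W_q(X)\setminus Z$ is its own $q$-attractor in $X$ for both $q$.

**Lemma 3.** There is a largest admissible set $Z^*$. The vertex $x$ lies in a piece of $X$ iff $x\in Z^*$. That piece is then the set of vertices reachable from $x$ inside $Z^*$.

*Proof.* Follow the loop until it ends or is about to pick an SCC containing $x$. Then continue with final SCCs not containing $x$, as long as there are any. Let $Z^*$ be what remains.

Throughout, $Q_q$ is the deleted part of $W_q(X)$, and by Lemma 2 it is its own $q$-attractor in $X$. Every final SCC of $Z^*$ contains $x$. So $Z^*$ is admissible.

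We show inductively that any admissible $Z$ stays inside the current set. A final SCC $C\not\ni x$ cannot meet $Z$, so $W_q(X)\setminus Z$ contains $W_q(C)$ as well as $Q_q$. By Lemma 2 it contains the attractor that is deleted next. Hence $Z\subseteq Z^*$.

If $x$ lies in no piece, then $Z^*=\emptyset$. Otherwise its piece is final when we skip it, so no later attractor enters it. It is therefore the set reachable from $x$ in $Z^*$. ∎

## 4 A Static Description of the Recursion

Fix a game and one of the two algorithms. A round is identified by its *branch* $H_0,\dots,H_r$. Here $H_0$ is a piece of $V$, and *step* $j$ passes from $H_{j-1}$ to a piece $H_j$ of its first or second subgame. We speak of a first or second step accordingly, and write $U_j$ for the top set of $H_{j-1}$.

A branch is a sequence of deletions and restrictions starting from $V$. It has three kinds of seeds:

- $U_j$, with colour $p$, in a first step;
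- $Y$, with colour $\bar p$, in a second step;
- $W_q(C)$, with colour $q$, for a piece $C$ that Zielonka_SCC handles before the piece on the branch.

Let $Q^j_q$ be the value of $Q_q$ when $H_j$ is reached, and put $P_q=Q^r_q$. The sets $P_\Diamond$ and $P_\Box$ are disjoint, and $P_q\setminus Q_q^j\subseteq H_j$. Let $L^j_q$ be the union of the $U_i$ over the first steps $i\le j$ of colour $q$.

An MSO formula cannot replay an unbounded sequence of deletions. We therefore recover each $H_j$ directly from the top sets and the final sets $P_\Diamond,P_\Box,H_r$. The key is that the effect of a second step, together with all earlier deletions of its colour, is described by a single game.

**Lemma 4.** If step $j$ is a second step with colour $q$ and seed $Y$, then
$$\mathit{Win}_q(P_q\setminus U_j,\;L^j_q)=Q^{j-1}_q\cup Y .$$

*Proof.* ($\supseteq$) Each set $D$ deleted with colour $q$ before step $j$ is the attractor of a subset of $L^j_q$, or of a $q$-dominion of the set that was then current. In that current set, $q$ can keep the play in $D$ until it reaches $L^j_q$, or keep it there forever and win. By Lemma 1(a) the same holds for $Y$ in $H_{j-1}$.

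Combine these strategies in $G$. By Lemma 2, the opponent's additional moves lead to sets of colour $q$ that were deleted earlier, so they can be used only finitely often. Since $Q_q^{j-1}\cup Y\subseteq P_q\setminus U_j$, the inclusion follows.

($\subseteq$) Let $Z$ be the left-hand side minus $Q_q^{j-1}$. As $L^j_q\subseteq Q^{j-1}_q$, we have $Z\subseteq H_{j-1}\setminus U_j$. Let $q$ follow a witnessing strategy from a vertex of $Z$, against an opponent who moves inside $H_{j-1}$. The play remains in the left-hand side until it reaches $L^j_q$.

It never enters $Q^{j-1}_q$, because by Lemma 2 no $q$-vertex of $H_{j-1}$ has a successor there. So it stays in $Z$ forever and is won by $q$. Thus $Z$ is a $q$-dominion of $H_{j-1}$ disjoint from $U_j$, and Lemma 1(a) gives $Z\subseteq Y$. ∎

Put $S^j_q=L^j_q\cup\mathit{Win}_q(P_q\setminus U_i,L^i_q)$, where $i\le j$ is the last second step of colour $q$. If there is no such step, put $S_q^j=L_q^j$.

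**Lemma 5.** For $0\le j\le r$, the pair $(Q^j_\Diamond,Q^j_\Box)$ is the least pair $(Z_\Diamond,Z_\Box)$ with the following properties for both $q$, where $Z=Z_\Diamond\cup Z_\Box$.

1. $S^j_q\subseteq Z_q\subseteq P_q$.
2. $Z_q$ contains every vertex of $P_q$ from which $q$ can force the next move into $Z_q$ in $G$.
3. (For Zielonka_SCC only.) Every vertex of $(P_\Diamond\cup P_\Box)\setminus Z$ has a path to $H_r$ that avoids $Z$.

For this pair, $H_j$ is $V\setminus Z$ in the case of Zielonka. In the case of Zielonka_SCC it is the set reachable from $H_r$ while avoiding $Z$.

*Proof.* The pair $(Q^j_\Diamond,Q^j_\Box)$ satisfies (1) by Lemma 4. A vertex of $P_q\setminus Q^j_q$ lies in $H_j$. It has a successor in $H_j$, and if $q$ owns it, it has none in $Q^j_q$. This gives (2). For Zielonka_SCC, the set $H_j$ is strongly connected and contains $H_r$, which gives (3). Edges leaving $H_j$ enter $Q^j_\Diamond\cup Q^j_\Box$ by Lemma 2, so the description of $H_j$ also follows.

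Now let $(Z_\Diamond,Z_\Box)$ be any pair with these properties. We show by induction over the deletions before $H_j$ that a set deleted with colour $q$ lies in $Z_q$. By (2) and Lemma 2, it suffices to show this for its seed. The seeds of first and second steps lie in $S^j_q$, the latter by Lemma 4.

The remaining seeds have the form $W_q(C)$, where $C$ was a final SCC of the current set and is disjoint from $H_r$. By Lemma 2, every path from $C$ to $H_r$ enters a set deleted earlier, and hence enters $Z$. So (3) forces $C\subseteq Z$. Since $W_q(C)\subseteq P_q$ is disjoint from $Z_{\bar q}$, it lies in $Z_q$. ∎

Call a round *$\mu$-narrow* if $|U_j|\le\mu$ for every step $j$ of its branch.

**Theorem 1.** For either algorithm and every $\mu\geq1$, one can construct an MSO formula $\varphi_\mu(H,K_1,\dots,K_{\mu+1})$ with the following property. In every parity game, the tuples of vertex sets satisfying $\varphi_\mu$ are in bijection with the $\mu$-narrow rounds, and $H$ is the subgame of the round.

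*Proof.* On a branch, the steps with a given top priority are consecutive and have decreasing top sets. A first step removes that priority, so it can only be the last of them.

Two consecutive second steps $j,j+1$ have different top sets. Otherwise Lemma 4 would give $Q_q^{j-1}\cup Y=Q_q^j\cup Y'$ for their seeds $Y,Y'$. This is impossible, as the left side lies in $Q^j_q$ and $\emptyset\ne Y'\subseteq H_j$. So the branch of a $\mu$-narrow round has at most $\mu$ second steps per priority.

Code the round as follows. Put $H=H_r$. For $\ell\le\mu$, let $K_\ell$ be the union, over all priorities, of the top set of the $\ell$-th second step with that priority. Let $K_{\mu+1}$ be the union of the top sets of the first steps.

List the non-empty intersections of the $K_\ell$ with the priority classes, by decreasing priority and then by increasing $\ell$. This recovers $U_1,\dots,U_r$, with the kind and colour of each step. As pieces are disjoint, $H$ determines which piece is chosen each time. So the code is injective.

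Any tuple yields a list of "steps" in this way. A step is named by a vertex and a number $\ell$, so MSO can quantify over steps and compare them. Given also $P_\Diamond$ and $P_\Box$, the recipe of Lemma 5, with $H$ for $H_r$, is an MSO definition of a set $\hat H_j$ from the name of step $j$, and of a set $\hat H_0$. Let $\varphi_\mu$ say that there are $P_\Diamond,P_\Box$ for which all the least pairs exist and:

- $\hat H_0$ is a piece of $V$, and the last $\hat H_j$ equals $H$;
- each $U_j$ is the top set of $\hat H_{j-1}$ and has at most $\mu$ elements;
- each $\hat H_j$ is a piece of the first or second subgame of $\hat H_{j-1}$, according to the kind of step $j$, and this subgame exists;
- for $\ell<\mu$, every priority occurring in $K_{\ell+1}$ occurs in $K_\ell$.

These conditions are expressible, using Lemma 3. Every code satisfies them by Lemma 5. Conversely, they say that the $\hat H_j$ form the branch of a $\mu$-narrow round whose code is the given tuple. ∎

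## 5 Uniform Tables

### 5.1 Computing the Growth Rate

We use Büchi's theorem [2]: from an MSO formula over finite linear orders, one can compute a finite automaton accepting exactly the words that encode its satisfying assignments.

**Theorem 2.** Let $\mathcal T$ be a uniform table, and let $T(n)$ be the number of calls of Zielonka, or of Zielonka_SCC, on $\mathcal T^n$. One can compute a modulus $\pi$ and, for each residue $\rho$, a non-negative integer matrix with spectral radius $\lambda_\rho\ge1$, such that
$$\Omega(\lambda_\rho^n)\le T(n)\le\lambda_\rho^n\,n^{O(1)}\qquad\text{for } n\equiv\rho \pmod \pi .$$
In particular, it is decidable whether $T$ is polynomially bounded. If no row has slope 0, then $T$ satisfies a computable linear recurrence with integer coefficients.

*Proof.* Let $\mu$ be the number of rows, and let $\theta\geq 0$ bound the priorities of the rows of slope 0. Let $R(n)\geq 1$ count the $\mu$-narrow rounds. A priority above $\theta$ occurs at most once per row. So every round that is not narrow lies below a narrow round whose priorities are at most $\theta$. By Lemma 1(b),
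$$R(n)\le T(n)\le 1+2R(n)(\mu n+1)^{\theta+1}.$$

We translate $\varphi_\mu$ into a formula over $(\{1,\dots,n\},<)$. A vertex set becomes one set of indices per row, and an edge set one set per listed successor. Guards, incidence and parities of priorities are definable.

It remains to compare priorities. If rows $x,y$ have the common slope $s>0$, the priority of $x_i$ is at most that of $y_j$ iff
$$i-j+(a_x-a_y)n\le c,\qquad c=\lfloor (b_y-b_x)/s\rfloor .$$
For $a_x=a_y$ this says $i\le j+c$. For $a_x>a_y$ it says $i+(n-j)+(a_x-a_y-1)n\le c$. The three terms are non-negative, so this is a finite disjunction of definable conditions. For $a_x<a_y$ it is the negation of a condition of that form. Comparing with a row of slope 0 likewise bounds a sum of non-negative terms by a constant.

Büchi's theorem now gives a deterministic automaton that accepts exactly $R(n)$ words of length $n$. Let $\pi$ be a common multiple of the periods of its SCCs that contain cycles. Among those visited by some accepting run of length $\equiv\rho \pmod\pi$, take one whose adjacency matrix, counting letters, has the largest spectral radius $\lambda_\rho$. One exists because $R(n)\geq 1$ for all $n$.

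A run passes through boundedly many SCCs, so $R(n)\le\lambda_\rho^nn^{O(1)}$ for $n\equiv\rho$. For the lower bound, fix an accepting run of length $\equiv\rho$ through the chosen SCC, and insert closed walks at one of its states in that SCC. By the Perron–Frobenius theorem there are $\Omega(\lambda_\rho^\ell)$ such walks of each large length $\ell$ divisible by $\pi$.

If no row has slope 0, all rounds are narrow. Those that make a second call are counted by another automaton, say with count $R'(n)$. Then $T=1+R+R'$, and the Cayley–Hamilton theorem gives the recurrence. ∎

### 5.2 An Example

Table 1 recalls the family $\mathcal M$ of [11]. We identify the players with their parities.

| Vertex | Player | Priority | Successors |
|---|---|---|---|
| $v_i$ | $(i+1)\bmod 2$ | $i+1$ | $u_i$, and $v_{i+1}$ if $i<n$ |
| $u_i$ | $(i+1)\bmod 2$ | $i\bmod 2$ | $w_i$, and $v_{i+1}$ if $i<n$ |
| $w_i$ | $i\bmod 2$ | $i\bmod 2$ | $u_i$, and $w_{i-1}$ if $i>1$ |

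*Table 1: The family $\mathcal M$.*

**Proposition 1.** Both algorithms make between $\Omega(\phi^n)$ and $\phi^nn^{O(1)}$ calls on $\mathcal M^n$, where $\phi=(1+\sqrt5)/2$.

*Proof.* Let $M_k$ consist of cells $1,\dots,k$ without $v_1$, which has no predecessor. The set $M_k$ is strongly connected. Player $k\bmod 2$ wins all of it by moving from $v_i$ and $u_i$ to $v_{i+1}$, and from $w_i$ to $u_i$. Indeed, the only cycles left are $u_iw_i$ with $i\equiv k \pmod 2$.

Say that a subgame has *type $k$* if it contains $M_k$ and no $v_i$ with $i>k$. None of its edges leaves $M_k$, so attractors and winning regions restrict to those of $M_k$. It has one piece of type $k$. Any other pieces have only priorities 0 and 1.

Consider a round of type $k\ge3$. Its top set $\{v_k\}$ attracts nothing, so the first subgame has type $k-1$. There $p$ wins $M_{k-1}$, and $Y\cap M_k=\{u_k,w_k\}$. The attractor of $Y$ meets $M_k$ in $\{u_k,w_k,v_k,v_{k-1},u_{k-1}\}$, so the second subgame has type $k-2$.

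These rounds form a Fibonacci tree. By Lemma 1(b), the other pieces and the subgames of types 1 and 2 each take polynomially many rounds. ∎

So $\mathcal M$ is exponential, but it does not attain the $2^n$ calls stated in [11, Section 6]. The bound for $\mathcal G$ in [11] is not affected.

## 6 Backtracking and Tables with Two Slopes

### 6.1 Dull Games that Backtrack

Let $\Phi$ be a CNF formula in which each of the variables $x_1,\dots,x_N$ occurs. We assume that each clause is non-empty and has either only positive or only negative literals, possibly repeated. Number the clauses $1,\dots,M$ so that their last variables are non-decreasing.

The *backtracking tree* of $\Phi$ has as nodes assignments $\alpha$ to initial segments of the variables, with the empty assignment as root. A node is a leaf if it is total or *falsifies* a clause, that is, makes all its literals false. Otherwise it has children $\alpha0$ and $\alpha1$. Let $b(\Phi)$ be the number of nodes.

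Table 2 defines a game $\mathcal B(\Phi)$. Its only cycles are self-loops, so it is dull and nested solitaire.

| Vertex | Player | Priority | Successors |
|---|---|---|---|
| $t_o$ | $\Diamond$ | $2(N-s)+3$ | $k_{j-1}$ |
| $y_o$ | $\Diamond$ | $1$ | $y_o,\ t_o$ |
| $v_o$ | $\Box$ | $2(N-s)+2$ | $y_o,\ k_{j-1}$ |
| $c_j$ | $\Diamond$ iff clause $j$ is positive | $0$ | all $v_o$ with $o$ in clause $j$ |
| $k_j$ | $\Box$ iff clause $j$ is positive | $0$ | $c_j,\ k_{j-1}$ |
| $k_0$ | $\Diamond$ | $0$ | $k_0$ |

*Table 2: The game $\mathcal B(\Phi)$. Here $1\le j\le M$, and $o$ is an occurrence of $x_s$ in clause $j$.*

**Proposition 2.** Zielonka makes between $2b(\Phi)$ and $5b(\Phi)$ calls on $\mathcal B(\Phi)$.

*Proof.* If $\alpha$ falsifies no clause, let $X_\alpha$ consist of all $k_j$, the $c_j$ of the clauses not yet satisfied, and the vertices $t_o,y_o,v_o$ of the unassigned variables. In $X_\alpha$, a $\Diamond$-attractor that contains $k_{j-1}$ absorbs the vertices of clause $j$ in the order $t_o,y_o,v_o,c_j,k_j$. So the $\Diamond$-attractor of $k_0$ is all of $X_\alpha$, and $\Diamond$ wins $X_\alpha$.

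Below, $J$ denotes a set of vertices $y_o$ whose $t_o$ and $v_o$ are absent. These are isolated odd loops. We associate with every node $\alpha$ a call on

- $X_\alpha\cup J$, if $\alpha$ falsifies no clause;
- $\{k_0,\dots,k_{j-1}\}\cup J$, if $j$ is the first clause it falsifies.

The root gets the initial call. Let $\alpha$ be an inner node with next variable $x$. The top set of $X_\alpha\cup J$ consists of the $t_o$ of $x$, and it attracts nothing. Let $H$ be the resulting first subgame. Player $\Diamond$ wins $k_0$ in $H$, so the second subgame is $J$.

The top set $U$ of $H$ consists of the $v_o$ of $x$. Let $J'$ be $J$ together with the $y_o$ of $x$, whose only successors are now themselves. Note that if $j$ is the first clause falsified by a child of $\alpha$, then $x$ is the last variable of clause $j$. That child therefore assigns all variables of the earlier clauses and satisfies them.

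*The first subgame of $H$.* The $\Diamond$-attractor of $U$ takes the $c_j$ of the positive clauses newly satisfied by $\alpha1$. Their $k_j$ belong to $\Box$ and can escape to $k_{j-1}$. If $\alpha1$ falsifies nothing, the attractor stops here and leaves $X_{\alpha1}\cup J'$.

Otherwise, the first falsified clause $j$ is negative, and all successors of $c_j$ lie in $U$. The attractor takes $c_j$, then $k_j$, and then all vertices of later clauses outside $J'$. It leaves $\{k_0,\dots,k_{j-1}\}\cup J'$. In both cases $Y=J'\neq\emptyset$.

*The second subgame of $H$.* The $\Box$-attractor of $J'$ takes $U$ and the $c_j$ of the negative clauses newly satisfied by $\alpha0$. Their $k_j$ belong to $\Diamond$ and can escape. If $\alpha0$ falsifies nothing, this leaves $X_{\alpha0}$.

Otherwise, the first falsified clause $j$ is positive. The attractor takes $c_j$, then $k_j$, and then all vertices $t,v,c,k$ of later clauses. It leaves $\{k_0,\dots,k_{j-1}\}$ and the $y_o$ of the variables after $x$.

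So the two calls made from $H$ are those of $\alpha1$ and $\alpha0$. Charge to an inner node its own call, the call on $H$ and the calls that solve $J$. Charge to a leaf all calls that solve its subgame, which is a path into $k_0$ together with $J$. Every call is charged exactly once, as follows:
$$\text{inner node: } 3 \text{ if } J=\emptyset,\text{ else } 4;\qquad \text{leaf: } 2 \text{ if } J=\emptyset,\text{ else } 5. \tag{$*$}$$
The bounds follow. ∎

**Theorem 3.** Counting the calls of Zielonka is #P-complete under polynomial-time Turing reductions, even on games that are both dull and nested solitaire.

*Proof.* For membership, guess the sequence of first and second calls that leads to a call. The winning regions needed to follow it have unique certificates, since deciding the winner is in UP ∩ coUP [12].

For hardness we reduce from #SAT [14]. For each variable $x$, replace $\neg x$ by a new variable $x'$, and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$. This preserves the number $\sigma$ of models. Let $N$ be the resulting number of variables. Append $\ell=N+2$ further variables, and one positive clause consisting of them.

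Below each of the $\sigma$ models, the tree now has $2^\ell-1$ pairs of siblings. In each pair, the child $\alpha1$ has $J\ne\emptyset$ and the child $\alpha0$ has $J=\emptyset$. By $(*)$ the pair is charged 7 calls. The nodes of depth at most $N$ are charged fewer than $5\cdot2^{N+1}<7(2^\ell-1)$ calls in total. So $\sigma$ is the number of calls divided by $7(2^\ell-1)$, rounded down. ∎

Zielonka_SCC is polynomial on dull games [11], so it needs a modified game $\mathcal B'(\Phi)$. Replace the loop of each $y_o$ by an edge to a new $\Box$-vertex $z_o$, which has priority 1 and successors $y_o$ and $k_{j-1}$. Also add a path $k_0\to e_1\to\dots\to e_M\to k_M$ through new vertices of priority 0.

**Proposition 3.** Suppose that each variable has at most $\kappa$ occurrences, and that at every inner node the next variable occurs in a clause not yet satisfied. Then Zielonka_SCC makes $\Theta(b(\Phi))$ calls on $\mathcal B'(\Phi)$, with constants depending only on $\kappa$.

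*Proof.* If $\alpha$ falsifies nothing, let $X'_\alpha$ consist of all $k_j$ and $e_j$ and, for each clause not yet satisfied, its $c_j$ and the vertices $t_o,y_o,z_o,v_o$ of its unassigned variables. This set is strongly connected, and all of it is in the $\Diamond$-attractor of $k_0$.

Let $\alpha$ be an inner node with next variable $x$. By assumption, the top set of $X'_\alpha$ consists of its vertices $t_o$ of $x$. It attracts nothing, and removing it leaves a strongly connected set $H$. The second subgame is empty.

Let $J$ be the union of the pairs $\{y_o,z_o\}$ of $x$ in $H$; each pair is a $\Box$-dominion. The attractors in the round on $H$ spread as in Proposition 2, with the following results. Here $O$ denotes the vertices of the later variables in the newly satisfied clauses.

- If $\alpha1$ falsifies nothing, the first subgame is $X'_{\alpha1}\cup O\cup J$. Otherwise the attractor continues from $k_M$ through the $e_j$ to $k_0$, and leaves only $J$. In both cases $Y=J$.
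- If $\alpha0$ falsifies nothing, the second subgame is $X'_{\alpha0}\cup O$. Otherwise the attractor also takes the later $z_o,y_o$ and the path of $e$-vertices, and leaves $\{k_0,\dots,k_{j-1}\}$.

The sets $X'_{\alpha1}$ and $X'_{\alpha0}$ are final SCCs won by $\Diamond$, and they attract $O$. The other pieces are the pairs in $J$ and the set $\{k_0\}$, which take one round each. So an inner node accounts for between 2 and $\kappa+2$ rounds, and a leaf for at most one. As there are $(b(\Phi)-1)/2$ inner nodes, the claim follows. ∎

### 6.2 From Formulas to Tables

The occurrences of a variable are tied together only by their common priority. With two slopes, this lets distant cells of a table share a variable.

A *rule* consists of a finite alphabet $\Sigma$, a set $I\subseteq\Sigma$ and a relation $\Delta\subseteq\Sigma^3$. A word $a_1\cdots a_\tau$ is *valid* if $a_1\in I$ and $(a_{\lfloor h/2\rfloor},a_{h-1},a_h)\in\Delta$ for $2\le h\le\tau$. Let $f(\tau)$ count the valid words of length at most $\tau$, including the empty word. The rule is *local* if $\Delta$ ignores its first argument.

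**Lemma 6.** Given a rule and one of the two algorithms, one can construct a table with at most two non-zero slopes on which the algorithm makes $\Theta(f(2n+1))$ calls. For a local rule, one can construct a uniform table on which it makes $\Theta(f(n))$ calls. For Zielonka, the games are dull and nested solitaire.

*Proof.* Let $\Sigma=\{1,\dots,m\}$. The formula $\Phi_\tau$ has variables $x_{h,a}$ for $1\le h\le\tau$ and $a\in\Sigma$, in lexicographic order. The clauses of position $h$ are

- $\bigvee_a x_{h,a}$, and $\neg x_{h,a}\vee\neg x_{h,a'}$ for $a\neq a'$;
- for $h=1$, the clauses $\neg x_{1,a}$ with $a\notin I$;
- for $h\ge2$, the clauses $\neg x_{\lfloor h/2\rfloor,a}\vee\neg x_{h-1,a'}\vee\neg x_{h,a''}$ with $(a,a',a'')\notin\Delta$.

Sort them by last variable, breaking ties in the same way for all $h\geq2$.

The assignments to the first $h$ positions that falsify nothing correspond to the valid words of length $h$. Every node lies at most $m$ levels below such an assignment. Hence $f(\tau)\le b(\Phi_\tau)\le2^{m+1}f(\tau)$.

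The hypotheses of Proposition 3 hold. A variable $x_{h,a}$ occurs only in clauses of positions $h,h+1,2h,2h+1$. When it is next, either some earlier $x_{h,a'}$ is true, so that $\neg x_{h,a'}\vee\neg x_{h,a}$ is not yet satisfied, or the positive clause of position $h$ is not yet satisfied.

It remains to write $\mathcal B(\Phi_{2n+1})$ and $\mathcal B'(\Phi_{2n+1})$ as tables. Put $g=n+1-i$, and let cell $i$ hold the vertices of the clauses of positions $2g$ and $2g+1$. Cell $n$ also holds those of position 1, and $k_0$. Edges then join equal or adjacent cells, in a pattern that is independent of $i$ except at the two ends.

An occurrence of $x_{h,a}$ has priorities $2m(2n+1-h)$ plus constants depending only on $a$. In cell $i$ we have $h\in\{2g+1,2g,2g-1,g\}$, so
$$2n+1-h\in\{2i-2,\ 2i-1,\ 2i,\ i+n\}.$$
The non-zero slopes are thus $4m$ and $2m$.

For a local rule, omit the literals $\neg x_{\lfloor h/2\rfloor,a}$, take $\tau=n$, and let cell $i$ hold position $n+1-i$. The only non-zero slope is then $2m$. ∎

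The uniform case gives the converse of Theorem 2.

**Theorem 4.** Let $\lambda\ge1$ be the spectral radius of a non-negative integer matrix. For either algorithm there is a uniform table on which it makes between $\Omega(\lambda^n)$ and $\lambda^nn^{O(1)}$ calls.

*Proof.* Read the matrix as a multigraph. Apply Lemma 6 to the local rule whose letters are its edges and whose valid words are its walks. ∎

**Theorem 5.** Fix either algorithm, and consider tables with at most two non-zero slopes.

1. Given a table on which the number of calls is either $\Theta(n)$ or $\Theta(4^n)$, it is undecidable which of the two holds.
2. There are tables on which the number of calls is $n^{\Theta(\log n)}$, and tables on which it is $2^{\Theta(\sqrt n)}$.

For Zielonka, both statements hold for tables of games that are dull and nested solitaire.

*Proof.* (1) Consider a deterministic finite-state machine with a queue that initially holds one letter. In each step it removes the first letter and appends at most two. Such a machine can simulate a Turing machine by cycling the configuration through its queue. So it is undecidable whether it enters a given halting state.

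We may assume that it always appends exactly two letters. To arrange this, pad with a new blank letter, and answer a blank by two blanks without changing state. Number the letters in their order of entry. Step $g$ then removes letter $g$ and appends letters $2g$ and $2g+1$.

Let $a_h$ record letter $h$, the parity of $h$, the state after $\lfloor h/2\rfloor$ steps and, for even $h$, also letter $h+1$. Then $a_h$ is a function of $a_{\lfloor h/2\rfloor}$ and $a_{h-1}$.

Add two new letters $0$ and $1$, and put $I=\{a_1\}$. If $a_{h-1}$ is new or records the halting state, let the rule allow exactly $a_h\in\{0,1\}$. Otherwise let it allow only the computed letter. If the machine does not halt, $f(\tau)=\tau+1$. If it does, $f(\tau)=\Theta(2^\tau)$. Lemma 6 completes the reduction.

(2) Let $S$ be a set of positive integers whose binary expansions are recognised by a deterministic finite automaton. Let $a_h$ record the parity of $h$, the state reached on the expansion of $h$, and a bit that is free if $h\in S$ and 0 otherwise. The first two entries are determined by $a_{h-1}$ and $a_{\lfloor h/2\rfloor}$. This defines a rule with $2^{|S\cap[1,\tau]|}$ valid words of length $\tau$.

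The expansions with exactly two ones give $|S\cap[1,\tau]|=\Theta(\log^2\tau)$. Those in $1(00+11)^*$ give $\Theta(\sqrt\tau)$. Apply Lemma 6. ∎

## 7 Conclusions

For uniform tables, the growth of Zielonka's algorithm is governed, up to a polynomial factor, by a finite automaton that can be computed from the table. This explains why such families yield rates like 2 and the golden ratio, and it rules out intermediate growth for them. A second slope makes the same question undecidable, for the original algorithm even on dull games.

The procedure of Theorem 2 goes through the general translation of MSO into automata, and we make no claim that it is practical. A direct construction would make it possible to search for hard families automatically. Our undecidability proof uses choices of both players, and we leave open whether growth is decidable for tables of solitaire games with arbitrary slopes.

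## References

1. M. Benerecetti, D. Dell'Erba, F. Mogavero. Robust exponential worst cases for divide-et-impera algorithms for parity games. GandALF 2017. arXiv:1709.02099.
2. J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6, 1960.
3. C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. STOC 2017.
4. A. Dawar, E. Grädel. The descriptive complexity of parity games. CSL 2008.
5. T. van Dijk. Oink: an implementation and evaluation of modern parity game solvers. TACAS 2018. arXiv:1801.03859.
6. T. van Dijk. A parity game tale of two counters. GandALF 2019. arXiv:1807.10210.
7. Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. SODA 2015.
8. J. Fearnley, R. Savani. The complexity of all-switches strategy improvement. SODA 2016. arXiv:1507.04500.
9. E. Fischer, J. A. Makowsky. Linear recurrence relations for graph polynomials. In *Pillars of Computer Science*, LNCS 4800, 2008.
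10. O. Friedmann. Recursive algorithm for parity games requires exponential time. *RAIRO Theor. Inform. Appl.* 45(4), 2011.
11. M. Gazda, T. A. C. Willemse. Zielonka's recursive algorithm: dull, weak and solitaire games and tighter bounds. GandALF 2013. arXiv:1307.4465.
12. M. Jurdziński. Deciding the winner in parity games is in UP ∩ co-UP. *Inform. Process. Lett.* 68(3), 1998.
13. P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. MFCS 2019. arXiv:1904.12446.
14. L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8(3), 1979.
15. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoret. Comput. Sci.* 200, 1998.
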